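# Simulation Budget Allocation with Several Separating Constants for Selecting an Optimal Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

The OCBA-m procedure for selecting the top $m$ of $k$ designs replaces the probability of correct selection by the probability that one constant separates the selected designs from the rest. We ask how much budget this costs, and how much is recovered by using $d$ constants. For independent normal designs with known variances and static, real-valued allocations, we construct a $d$-constant lower bound that equals the OCBA-m bound when $d=1$. If an allocation selects correctly with probability $P\ge 1/2$, multiplying it by $\sec^2(\pi/4d)$ raises the bound, at suitable constants, to at least $P^{d+1}$. This holds for every $k$, $m$ and finite budget, and no smaller factor works. For $d\ge8$ and $P\ge\Phi(1)$, the factor $(1+32/d^2)^2$ raises the bound to $P$ itself. We also derive an explicit allocation rule whose worst-case fraction of the optimal static error exponent is exactly $\cos^2(\pi/4d)$: 50% for one constant, about 85% for two, and about 99% for eight. No choice of weights in the rule improves the order $d^{-2}$ of the worst-case loss.

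## 1. Introduction

We study how to divide a simulation budget among $k$ designs when the aim is to identify all of the $m$ best. Koenig and Law (1985) gave an indifference-zone procedure for this problem. Chen, He, and Fu, in work published as Chen et al. (2008), treated it by optimal computing budget allocation (OCBA), motivated by search algorithms that must choose an elite set in every iteration.

Their procedure, OCBA-m, compares each design with a constant $c$, so that $m(k-m)$ dependent comparisons are replaced by $k$ independent ones. The result is a product lower bound on the probability of correct selection, called *APCSm*, and a simple allocation formula.

Much later work removed the constant. Zhang et al. (2016) and Gao and Chen (2016) work with pairwise comparisons. Zhang et al. (2023) characterize the ratios that maximize the error exponent in the sense of Glynn and Juneja (2004), and they point out the sensitivity of OCBA-m to its constant. The closest work to ours is Goldberger and Rudi (2026), who keep a single threshold and prove, for a broad class of distributions, that their procedure attains at least half of the optimal posterior exponent. These guarantees concern the limit of an infinite budget with $k$ fixed.

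We ask what happens if the constant is kept and others are added. To our knowledge, this has not been studied. We obtain three answers.

- **Finite budgets.** For independent normal designs, the extra budget needed by a $d$-constant bound is of relative order $d^{-2}$, uniformly in $k$, $m$ and the problem data. Theorems 1 and 2 give the precise statements, for correct selection probabilities of at least $1/2$ and $\Phi(1)$, respectively. The exponent-optimal ratios have no such uniform guarantee (Example 4).
- **Error exponents.** An explicit rule with $d$ constants attains at least $\cos^2(\pi/4d)$ of the optimal static exponent for normal output (Theorem 3). A variant attains at least $d/(d+1)$ for continuous rate functions that increase away from the mean (Theorem 4). At $d=1$ both reduce to the factor $1/2$ of Goldberger and Rudi.
- **Limits.** The constants in Theorems 1 and 3 are exact, and tuning the weights of the rule to the instance cannot improve the order $d^{-2}$ (Theorem 5).

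The main step represents the correct selection probability as the Gaussian measure of a convex set in the plane, using inequalities of Ehrhard (1983) and Borell (2008). Each constant supplies one boundary point of this set. The geometric tools we then apply are classical: approximation of a disc by a regular polygon (cf. Ben-Tal and Nemirovski 2001) and of a convex set by a polygon (Dudley 1974).

Section 2 states the problem, and Section 3 derives the bounds and allocation rules. Section 4 gives comparisons and worst-case examples. Section 5 concludes.

## 2. Problem Statement

We use the following notation:

- $T$ = simulation budget,
- $S$ = selected set of $m$ designs, $1\le m<k$,
- $N_i>0$ = replications given to design $i$, treated as a real number,
- $\bar J_i$ = current estimate of the mean of design $i$,
- $\sigma_i^2>0$ = known variance of design $i$,
- $s_i=\sigma_i/\sqrt{N_i}$,
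- $\Phi$ = standard normal distribution function,
- $\gamma$ = standard Gaussian measure,
- $\theta_l=(2l-1)\pi/(4d)$ for $l=1,\dots,d$, so that $\theta_1=\pi/(4d)$.

Smaller means are better. In pairwise expressions, $i\in S$ and $j\notin S$. The posterior variables $\tilde J_i\sim N(\bar J_i,s_i^2)$ are independent, and the probability of correct selection is

$$P(N)=P\Big\{\max_{i\in S}\tilde J_i\le\min_{j\notin S}\tilde J_j\Big\}.$$

As in Chen et al. (2008), the $\bar J_i$ are held fixed while $N$ varies. Thus $P(N)$ is also the probability that a static experiment selects $S$ when the true means are $\bar J_i$. We assume that the interval

$$\Gamma=\Big(\max_{i\in S}\bar J_i,\ \min_{j\notin S}\bar J_j\Big)$$

is nonempty. The OCBA problem is

$$P^*(T)=\sup\{P(N):N_1+\dots+N_k=T\}. \tag{1}$$

Define

$$U(c)=\prod_{i\in S}\Phi\Big(\frac{c-\bar J_i}{s_i}\Big),\qquad V(c)=\prod_{j\notin S}\Phi\Big(\frac{\bar J_j-c}{s_j}\Big).$$

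The bound *APCSm* is $U(c)V(c)$, and OCBA-m takes $N_i\propto\sigma_i^2/(\bar J_i-c)^2$.

The error probability $1-P(N)$ lies between the largest and the sum of the pairwise error probabilities. Hence $-T^{-1}\log(1-P(T\alpha))\to R(\alpha)$ for fixed positive proportions $\alpha$, where

$$R(N)=\min_{i\in S,\,j\notin S}\frac{(\bar J_j-\bar J_i)^2}{2(s_i^2+s_j^2)}. \tag{2}$$

This function is homogeneous of degree one. Let $\alpha^*$ maximize it over proportions, and put $R^*=R(\alpha^*)$. The *efficiency* of an allocation $N$ is $R(N)/(R^*\sum_iN_i)$.

## 3. Allocation Scheme with Several Separating Constants

### 3.1 A Lower Bound with $d$ Constants

We use the following result. If $A,B\subset\mathbb R^n$ are convex Borel sets of positive measure, and $a,b>0$ satisfy $a+b\ge1$, then

$$\Phi^{-1}(\gamma(aA+bB))\ge a\,\Phi^{-1}(\gamma(A))+b\,\Phi^{-1}(\gamma(B)). \tag{3}$$

The case $a+b=1$ is due to Ehrhard (1983); for the form stated, see Borell (2008).

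Put $x(c)=\Phi^{-1}(U(c))$ and $y(c)=\Phi^{-1}(V(c))$. These are continuous bijections of $\mathbb R$, with $x$ increasing and $y$ decreasing. The number $U(c)$ is the Gaussian measure of the orthant $\prod_{i\in S}(-\infty,(c-\bar J_i)/s_i]$, whose corner is affine in $c$. The same is true of $V(c)$. By (3) with $a+b=1$, both $x$ and $y$ are concave.

Replacing $N$ by $\lambda^2N$ dilates these orthants by $\lambda$. So (3), with $A=B$ and $a=b=\lambda/2$, gives

$$x(c;\lambda^2N)\ge\lambda x(c;N),\qquad y(c;\lambda^2N)\ge\lambda y(c;N)\qquad(\lambda\ge1). \tag{4}$$

The variables $Z_1=x(\max_{i\in S}\tilde J_i)$ and $Z_2=y(\min_{j\notin S}\tilde J_j)$ are independent standard normals. Correct selection occurs exactly when $Z_1\le x(c)$ and $Z_2\le y(c)$ for some $c$. Therefore

$$P(N)=\gamma(K),\qquad K=\{(x(c),y(c)):c\in\mathbb R\}-\mathbb R_+^2. \tag{5}$$

The set $K$ is the region below the graph of the decreasing concave function $y\circ x^{-1}$. It is therefore closed and convex.

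For $\mathbf c=(c_1,\dots,c_d)$, we define

$$A_d(N;\mathbf c)=\gamma\Big(\operatorname{conv}\{(x(c_l),y(c_l)):l\le d\}-\mathbb R_+^2\Big).$$

By convexity, $A_d(N;\mathbf c)\le P(N)$. For $d=1$ we recover *APCSm*, since $A_1(N;c)=U(c)V(c)$. For $c_1<\dots<c_d$, writing $x_l=x(c_l)$ and $y_l=y(c_l)$, we have

$$A_d=U(c_1)V(c_1)+\sum_{l=1}^{d-1}\int_{x_l}^{x_{l+1}}\Phi\Big(y_l+\frac{y_{l+1}-y_l}{x_{l+1}-x_l}(z-x_l)\Big)\,d\Phi(z).$$

The designs thus enter only through the $2d$ products $U(c_l)$ and $V(c_l)$.

Every point of $K$ lies coordinatewise below some $(x(c),y(c))$. Together with (4), this gives the following.

**Lemma 1.** *For any $v_1,\dots,v_d\in K$ and $\lambda\ge1$, there is a $\mathbf c$ such that*

$$A_d(\lambda^2N;\mathbf c)\ge\gamma\big(\lambda\operatorname{conv}\{v_1,\dots,v_d\}-\mathbb R_+^2\big).$$

### 3.2 Guarantees for a Finite Budget

Suppose that $P(N)=\Phi(r)$ with $r\ge0$. If $v\notin K$, a line strictly separates $v$ from $K$, so $\gamma(K)<\Phi(|v|)$. Hence $K$ contains the closed disc of radius $r$ about the origin.

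Apply Lemma 1 with $v_l=r(\sin\theta_l,\cos\theta_l)$ and $\lambda=\sec\theta_1$. The resulting region is

$$\bigcap_{l=0}^{d}\Big\{z:\ z_1\sin\frac{l\pi}{2d}+z_2\cos\frac{l\pi}{2d}\le r\Big\}, \tag{6}$$

because boundary lines $l-1$ and $l$ meet at $\lambda v_l$. Each of these $d+1$ half-planes has measure $\Phi(r)$ and is a decreasing event in $(Z_1,Z_2)$. Decreasing events of independent variables are positively correlated (Esary, Proschan, and Walkup 1967), so (6) has measure at least $\Phi(r)^{d+1}$. This proves our first result.

**Theorem 1.** *In the model of Section 2, let $d\ge1$ and $P(N)\ge1/2$. Then some $\mathbf c$ satisfies*

$$A_d\big(\sec^2(\pi/4d)\,N;\ \mathbf c\big)\ge P(N)^{d+1}.$$

In particular, *APCSm* with a suitable constant and twice the replications is at least $P(N)^2$.

We next remove the power $d+1$ by fitting the polygon to $K$. Assume $d\ge8$ and $P(N)\ge\Phi(1)$, and put

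$$\varepsilon=8/d^2\le1/8,\qquad\lambda=1+4\varepsilon.$$

Let $\rho\ge1$ be the distance from the origin to the boundary of $K$, attained in the unit direction $e_0$. Let $g(v)=\inf\{t>0:v\in tK\}$ be the gauge of $K$. For unit vectors $e$,

$$\max\{0,\langle e,e_0\rangle\}\le\rho\,g(e)\le1. \tag{7}$$

*Step 1: choosing the points.* The function $g$ is the support function of the polar set $K^\circ$. Since $K$ contains $-\mathbb R^2_+$ and the disc of radius $\rho$, the set $K^\circ$ lies in a quarter disc of radius $1/\rho$. Let $C$ be its closed $\eta$-neighborhood. Then $C$ has a continuously differentiable boundary, support function $g+\eta$ on unit vectors, and perimeter $L\le(2+\pi/2)/\rho+2\pi\eta$.

Divide the boundary of $C$ into $d$ arcs so that the length $\ell$ and turning angle $\omega$ of each satisfy $\ell/L+\omega/(2\pi)=2/d$. Then $\omega\le\pi/2$, and the arithmetic-geometric mean inequality gives $\ell\omega\le2\pi L/d^2$.

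The tangents at the division points, with outer unit normals $e_1,\dots,e_d$, enclose a bounded polygon $\Pi\supset C$. The chord of an arc and its two end tangents form a possibly degenerate triangle, with base at most $\ell$ and base angles summing to $\omega$. Every point of this triangle is within

$$\tfrac12\ell\tan(\omega/2)\le\ell\omega/\pi\le2L/d^2$$

of the chord. Since $4+\pi<8$, for small $\eta$ the support function of $\Pi$ is at most $g+\varepsilon/\rho$ on unit vectors.

Set $v_l=e_l/(g(e_l)+\eta)\in K$. The polar of $\Pi$ is $\operatorname{conv}\{v_l\}$. Thus the gauge of $\lambda\operatorname{conv}\{v_l\}$ is at most $(g+\varepsilon/\rho)/\lambda$ on unit vectors.

*Step 2: comparing measures.* On the unit circle put $w=\rho g\in[0,1]$ and $\tilde w=(w+\varepsilon)/\lambda$. Let $G(w)=\exp(-\rho^2/(2w^2))$, with $G(0)=0$. In polar coordinates with angle $\psi$,

$$1-\gamma(K)=\frac1{2\pi}\int G(w)\,d\psi,\qquad1-\gamma(\lambda\operatorname{conv}\{v_l\})\le\frac1{2\pi}\int G(\tilde w)\,d\psi.$$

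We have $\tilde w-w=(\varepsilon/\lambda)(1-4w)$ and $G'(w)=\rho^2w^{-3}G(w)$. There are two cases.

(i) Where $w<1/4$, also $\tilde w<1/4$. Since $G'$ increases on $(0,1/4]$,

$$G(\tilde w)-G(w)\le64(\varepsilon/\lambda)\rho^2e^{-8\rho^2}.$$

(ii) Where $w\ge1/4$, we have $G(\tilde w)\le G(w)$. On the quarter circle centered at $e_0$, (7) gives $w\ge0.7$, and hence $\tilde w\ge1/2$. Since $G'\ge\rho^2e^{-2\rho^2}$ on $[1/2,1]$, on this arc

$$G(w)-G(\tilde w)\ge1.8(\varepsilon/\lambda)\rho^2e^{-2\rho^2}.$$

Case (i) occupies at most three quarters of the circle. The total increase divided by the total decrease is therefore at most $(192/1.8)e^{-6\rho^2}<1$. So $\gamma(\lambda\operatorname{conv}\{v_l\})\ge\gamma(K)$, and Lemma 1 yields the following.

**Theorem 2.** *In the model of Section 2, let $d\ge8$ and $P(N)\ge\Phi(1)$. Then some $\mathbf c$ satisfies*

$$A_d\big((1+32/d^2)^2N;\ \mathbf c\big)\ge P(N).$$

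These theorems compare problem (1) with its approximation

$$W_d(T)=\sup\Big\{A_d(N;\mathbf c):\ \sum_iN_i=T,\ \mathbf c\in\mathbb R^d\Big\}.$$

Applying them to nearly optimal allocations for (1), we obtain

$$
\begin{aligned}
W_d\big(\sec^2(\pi/4d)\,T\big)&\ge P^*(T)^{d+1}&&\text{if }P^*(T)>1/2,\\
W_d\big((1+32/d^2)^2T\big)&\ge P^*(T)&&\text{if }P^*(T)>\Phi(1)\text{ and }d\ge8.
\end{aligned}\tag{8}
$$

Since $A_d\le P$, any allocation that reaches one of these values of the bound has a true correct selection probability at least as large.

The proof of Theorem 1 also gives a simpler program. For $r>0$, consider

$$\min_{N,\mathbf c}\sum_iN_i\quad\text{s.t.}\quad U(c_l)\ge\Phi\Big(\frac{r\sin\theta_l}{\cos\theta_1}\Big),\quad V(c_l)\ge\Phi\Big(\frac{r\cos\theta_l}{\cos\theta_1}\Big),\quad l\le d. \tag{9}$$

Every feasible $N$ has $P(N)\ge\Phi(r)^{d+1}$. The value of (9) is at most $\sec^2(\pi/4d)$ times the budget of any allocation with $P(N)\ge\Phi(r)$. Feasibility forces $\mathbf c\in\Gamma^d$. For each such fixed $\mathbf c$ the program is convex, because $\log\Phi(a\sqrt{N_i})$ is concave in $N_i$ when $a>0$.

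### 3.3 An Explicit Rule and the Choice of Constants

To obtain a formula, we impose the constraints of (9) on each factor separately and discard the common scale. For $\mathbf c\in\Gamma^d$, this leads to

$$n_i(\mathbf c)=\sigma_i^2\max_{l\le d}\frac{\sin^2\theta_l}{(c_l-\bar J_i)^2}\quad(i\in S),\qquad n_j(\mathbf c)=\sigma_j^2\max_{l\le d}\frac{\cos^2\theta_l}{(\bar J_j-c_l)^2}\quad(j\notin S). \tag{10}$$

For $d=1$ these are the OCBA-m ratios. Let $H(\mathbf c)=\sum_{i=1}^kn_i(\mathbf c)$. This function is convex and tends to infinity at the boundary of $\Gamma^d$, so it has a minimizer $\mathbf c^*$. Each evaluation takes $O(kd)$ operations.

We first bound the exponent of $n(\mathbf c)$. Under this allocation, $s_i\sin\theta_l\le c_l-\bar J_i$ and $s_j\cos\theta_l\le\bar J_j-c_l$. Every angle in $[0,\pi/2]$ is within $\theta_1$ of some $\theta_l$. Adding the two inequalities therefore gives

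$$\bar J_j-\bar J_i\ge\max_l\,(s_i\sin\theta_l+s_j\cos\theta_l)\ge\cos\theta_1\sqrt{s_i^2+s_j^2}.$$

Thus $R(n(\mathbf c))\ge\frac12\cos^2\theta_1$ for every $\mathbf c\in\Gamma^d$.

We next bound the cost. Under the allocation $N=\alpha^*/(2R^*)$, we have $s_i^2+s_j^2\le(\bar J_j-\bar J_i)^2$ for all pairs. By the Cauchy–Schwarz inequality, for each $l$,

$$\max_{i\in S}(\bar J_i+s_i\sin\theta_l)\le\min_{j\notin S}(\bar J_j-s_j\cos\theta_l).$$

Choose $c_l$ between the two sides. Then $\mathbf c\in\Gamma^d$ and $n(\mathbf c)\le N$ coordinatewise, so $H(\mathbf c^*)\le1/(2R^*)$. Combining the two bounds gives the result.

**Theorem 3.** *In the model of Section 2, the allocation $N_i=Tn_i(\mathbf c^*)/H(\mathbf c^*)$ has efficiency at least $\cos^2(\pi/4d)$.*

| Number of constants $d$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $\cos^2(\pi/4d)$ | 0.500 | 0.854 | 0.933 | 0.962 | 0.990 |

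### 3.4 Other Output Distributions

For light-tailed output, the exponent has the form (cf. Glynn and Juneja 2004, Gao and Chen 2016)

$$R(N)=\min_{i\in S,\,j\notin S}\ \min_{\bar J_i\le z\le\bar J_j}\{N_iI_i(z)+N_jI_j(z)\}. \tag{11}$$

We take (11) as the objective and define $R^*$ and efficiency as before. Let $\mathcal I$ be the smallest closed interval containing all the means. Assume that each $I_i$ is finite and continuous on $\mathcal I$, vanishes at $\bar J_i$, and strictly increases away from $\bar J_i$ on either side. With $\xi_l=l/(d+1)$, replace (10) by

$$n_i(\mathbf c)=\max_l\frac{\xi_l}{I_i(c_l)}\quad(i\in S),\qquad n_j(\mathbf c)=\max_l\frac{1-\xi_l}{I_j(c_l)}\quad(j\notin S). \tag{12}$$

The sum $H$ is again continuous and tends to infinity at the boundary of $\Gamma^d$, so it has a minimizer.

Given $z\in[\bar J_i,\bar J_j]$, let $l$ be the largest index with $c_l\le z$, or $l=0$ if there is none. Then $n_iI_i(z)\ge l/(d+1)$. If $l<d$, then $c_{l+1}>z$, so $n_jI_j(z)\ge(d-l)/(d+1)$. Hence $R(n(\mathbf c))\ge d/(d+1)$.

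For the cost, take $N=\alpha^*/R^*$ and fix $l$. Define

$$a_i=\sup\{z\in\mathcal I:N_iI_i(z)<\xi_l\},\qquad b_j=\inf\{z\in\mathcal I:N_jI_j(z)<1-\xi_l\}.$$

Then $a_i>\bar J_i$ and $b_j<\bar J_j$. If $b_j<a_i$, a point of $(b_j,a_i)\cap(\bar J_i,\bar J_j)$ would contradict $R(N)=1$. We may therefore choose $c_l\in[\max_ia_i,\min_jb_j]\subset\Gamma$. By continuity, $n(\mathbf c)\le N$, so $\min H\le1/R^*$.

**Theorem 4.** *Under the stated assumptions on the $I_i$, the allocation (12) at a minimizer of $H$ has efficiency at least $d/(d+1)$ for the objective (11).*

When $d=1$ and the $I_i$ are Kullback–Leibler divergences, the minimizer is the threshold of Goldberger and Rudi (2026).

### 3.5 Allocation Procedure

Given the means and variances, the rule of Theorem 3 is computed as follows.

```
RANK       Let S contain the m smallest means, and form the interval Γ.
SEPARATE   Minimize the convex function H over Γ^d to obtain c*.
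ALLOCATE   Set N_i = T n_i(c*) / H(c*), with n_i given by (10).
```

These steps can replace the allocation step in the sequential OCBA-m loop. Our theorems then describe the allocation computed from the current estimates. They do not bound the error probability of the whole sequential procedure.

## 4. Examples and Comparison with Other Allocation Procedures

### 4.1 A Standard Test Problem

**Example 1. Equally spaced means.** This illustration uses the first test problem of Chen, He, and Fu, with $k=10$, $m=3$, $\bar J_i=i$ and a common variance. Efficiency does not depend on that variance, so we set it to 1. The table gives the budget needed to reach $R=1/2$.

| Allocation | Budget | Efficiency |
|---|---|---|
| OCBA-m with $c=3.5$ | 8.15 | 0.61 |
| Rule (10) with $c_1=4-1/\sqrt2$, $c_2=3+1/\sqrt2$ | 5.13 | 0.97 |
| Exponent-optimal ratios | 4.96 | 1 |

The first two rows follow by substitution in (2). For the last, the binding pairs are those containing design 3 or 4, with $s_3^2\approx s_4^2\approx1/2$.

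### 4.2 Worst-Case Problems

**Example 2. One distant design.** Let $k=3$ and $m=1$. Take means $(0,1,D)$ with $D>1$, and standard deviations $(\sin^2\theta_1,\cos^2\theta_1,1)$. The allocation $(\sin^2\theta_1,\cos^2\theta_1,1/(D^2-1))$ has $R=1/2$, so $2R^*\ge1-D^{-2}$.

For any $\mathbf c\in(0,1)^d$, Hölder's inequality gives

$$H(\mathbf c)\ge\frac{\sin^6\theta_1}{c_1^2}+\frac{\cos^6\theta_1}{(1-c_1)^2}\ge1.$$

Under (10), $s_3\ge(D-1)/\cos\theta_1$. The pair $(1,3)$ then gives $2R(n(\mathbf c))\le D^2\cos^2\theta_1/(D-1)^2$. As $D\to\infty$, the efficiency is therefore at most $\cos^2\theta_1+o(1)$, uniformly in $\mathbf c$.

**Example 3. Two equally spaced groups.** Let $k=2m$ and $h=1/(m+1)$. For each $t\in\{h,2h,\dots,mh\}$, include

- a design in $S$ with mean $-t$ and standard deviation $t$;
- a design outside $S$ with mean $2-t$ and standard deviation $1-t$.

Here $\Gamma=(-h,1+h)$. Let $N^\circ$ give these two designs $t/4$ and $(1-t)/4$ replications. Their squared standard errors are then $4t$ and $4(1-t)$. Since

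$$(2-u+t)^2-4t-4(1-u)=(t-u)^2,$$

we have $R(N^\circ)=1/2$ at total cost $m/4$. We use this family twice.

*(a) The factor in Theorem 1.* Fix $0<\kappa<\sec^2\theta_1$, and choose $\beta$ with $\cos\theta_1<\beta<\min\{1,\kappa^{-1/2}\}$. For $N=\tau^2N^\circ$, the union bound gives $1-P(N)\le m^2\Phi(-\tau)$.

A product of probabilities is at most its smallest factor. So under the allocation $\kappa N$,

$$x(c)\le\tau\sqrt\kappa\,X(c),\qquad y(c)\le\tau\sqrt\kappa\,X(1-c),\qquad X(c)=\min_t\frac{c+t}{2\sqrt t}.$$

Put $f_\psi(c)=X(c)\sin\psi+X(1-c)\cos\psi$, for angles $\psi\in(0,\pi/2)$ with $m^{-1/2}\le\tan\psi\le m^{1/2}$. The slope of $X$ is $1/(2\sqrt h)$ for $c\le0$ and $1/(2\sqrt{mh})$ for $c\ge1$. Hence $f_\psi$ is nondecreasing for $c\le0$ and nonincreasing for $c\ge1$. Moving a constant to the nearest point of $[0,1]$ therefore does not decrease any $f_\psi$.

For $c\in[0,1]$, the identity

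$$\frac{c+t}{2\sqrt t}-\sqrt c=\frac{(\sqrt t-\sqrt c)^2}{2\sqrt t}$$

gives $0\le X(c)-\sqrt c\le\sqrt h/2$. So the vector $(X(c),X(1-c))$ has length at most $1+\sqrt h$. Each constant consequently has $f_\psi(c)>\beta$ on a set of angles of length at most $2\arccos(\beta/(1+\sqrt h))$.

Since $2d\arccos\beta<\pi/2$, we can fix $m$ so large that no $d$ such sets cover the allowed range of $\psi$. For every $\mathbf c$, an uncovered angle gives a half-plane containing the region that defines $A_d$, and so

$$A_d(\kappa N;\mathbf c)\le\Phi(\tau\sqrt\kappa\,\beta).$$

Because $\sqrt\kappa\,\beta<1$, for any $M\ge1$ and all large $\tau$,

$$1-\sup_{\mathbf c}A_d(\kappa N;\mathbf c)>Mm^2\Phi(-\tau)\ge1-P(N)^M.$$

*(b) Arbitrary weights.* Take $m=6d-1$. Consider any positive allocation of the form

$$N_i=\sigma_i^2\max_l\frac{a_l}{(c_l-\bar J_i)^2},\qquad N_j=\sigma_j^2\max_l\frac{b_l}{(\bar J_j-c_l)^2},\qquad a_l,b_l\ge0,\quad\mathbf c\in\Gamma^d. \tag{13}$$

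Scale it so that $R(N)=1/2$. The standard errors of the two designs indexed by $t$ are

$$s(t)=\min_{l:\,a_l>0}\frac{c_l+t}{\sqrt{a_l}},\qquad\hat s(t)=\min_{l:\,b_l>0}\frac{2-t-c_l}{\sqrt{b_l}}.$$

Their means differ by 2, so $q(t)=s(t)^2+\hat s(t)^2\le4$ at each grid point. By the Cauchy–Schwarz inequality, their joint cost is

$$\frac{t^2}{s(t)^2}+\frac{(1-t)^2}{\hat s(t)^2}\ge\frac1{q(t)}.$$

The functions $s$ and $\hat s$ have at most $2(d-1)$ kinks in total. Each kink lies in at most two of the intervals $(t-h,t+h)$. So at least $m-2-4(d-1)=2d+1$ interior grid points have both functions affine on $[t-h,t+h]$.

At such a point the absolute slopes are at least $s(t)/2$ and $\hat s(t)/2$, because $c_l+t$ and $2-t-c_l$ lie in $(0,2)$. Thus

$$8\ge q(t-h)+q(t+h)\ge2q(t)(1+h^2/4).$$

Summing the costs, with $h=1/(6d)$,

$$\sum_iN_i\ge\frac m4+\frac{(2d+1)h^2}{16}\ge\frac m4\Big(1+\frac1{432d^2}\Big).$$

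The allocation $N^\circ$ reaches the same exponent at cost $m/4$. Examples 2 and 3 together establish the following.

**Theorem 5.** *In the model of Section 2, for every $d\ge1$:*

1. *The infimum over all instances of the efficiency of rule (10) is exactly $\cos^2(\pi/4d)$. This remains true if $\mathbf c\in\Gamma^d$ is chosen to maximize efficiency.*
2. *For every $0<\kappa<\sec^2(\pi/4d)$ and $M\ge1$, there are an instance and allocations $N$, with $P(N)$ arbitrarily close to 1, for which $\sup_{\mathbf c}A_d(\kappa N;\mathbf c)<P(N)^M$.*
3. *There is an instance with $12d-2$ designs on which every allocation of the form (13) has efficiency at most $(1+1/(432d^2))^{-1}$.*

### 4.3 Comparison with the Exponent-Optimal Ratios

**Example 4. Many distant designs.** Let $m=1$, with unit variances and means $(0,1,k,\dots,k)$. Fix $T$ and let $k\to\infty$. Give $k^{-3/2}$ replications to each distant design, and split the rest equally between the first two. (Multiplying all variances and replications by a common factor makes these counts as large as desired.) The union bound gives $\liminf P^*(T)\ge\Phi(\sqrt T/2)$. The same allocation, together with the upper bound $R^*\le1/8$ from the first pair, shows that $R^*\to1/8$.

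Now use the exponent-optimal ratios with budget $\kappa T$, for any fixed $\kappa>0$. All pairs $(1,j)$ are binding, since otherwise replications could be taken from design $j$ and spread over the others. Hence $(\bar J_j-\bar J_1)/\sqrt{s_1^2+s_j^2}$ has a common value $z$, and $z\to\sqrt{\kappa T}/2$. It follows that $s_1\le1/z$ and $s_j\ge\sqrt{k^2-1}/z$ for $j\ge3$.

Correct selection requires either $\tilde J_1<-k$ or $\tilde J_j\ge-k$ for all $j\ge3$. Therefore

$$P(\kappa T\alpha^*)\le\Phi(-kz)+\Phi\Big(\frac{2kz}{\sqrt{k^2-1}}\Big)^{k-2}\longrightarrow0.$$

So no budget factor independent of $k$ gives the exponent-optimal ratios a guarantee like (8). Maximizing the product bound over $N$ and $c$ has such a guarantee already with one constant.

## 5. Conclusions

For independent normal designs with known variances, the probability of correctly selecting the top $m$ is the Gaussian measure of a planar convex set. The OCBA-m approximation keeps one boundary point of this set, and each further constant adds another. When the correct selection probability is at least $\Phi(1)$, a bound with $d\ge8$ constants matches it at a relative extra budget of order $d^{-2}$, however many designs there are. The corresponding explicit rule has worst-case efficiency exactly $\cos^2(\pi/4d)$, so a second constant raises the guarantee from 50% to about 85%. The finite-budget guarantees apply to maximizing $A_d$ and to program (9), while the guarantees for formulas (10) and (12) concern error exponents.

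## References

1. Ben-Tal, A. and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research* 26, 193–205, 2001.
2. Borell, C., "Inequalities of the Brunn–Minkowski Type for Gaussian Measures," *Probability Theory and Related Fields* 140, 195–205, 2008.
3. Chen, C. H., D. He, M. Fu, and L. H. Lee, "Efficient Simulation Budget Allocation for Selecting an Optimal Subset," *INFORMS Journal on Computing* 20, 579–595, 2008. We follow the earlier manuscript of the same title by Chen, He, and Fu.
4. Dudley, R. M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory* 10, 227–236, 1974.
5. Ehrhard, A., "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica* 53, 281–301, 1983.
6. Esary, J. D., F. Proschan, and D. W. Walkup, "Association of Random Variables, with Applications," *Annals of Mathematical Statistics* 38, 1466–1474, 1967.
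7. Gao, S. and W. Chen, "A New Budget Allocation Framework for Selecting Top Simulated Designs," *IIE Transactions* 48, 855–863, 2016.
8. Glynn, P. and S. Juneja, "A Large Deviations Perspective on Ordinal Optimization," *Proceedings of the 2004 Winter Simulation Conference*, 577–585, 2004.
9. Goldberger, M. and N. Rudi, "A Simple and General Approach to top-$k$ Selection," arXiv:2610.26407, 2026.
10. Koenig, L. W. and A. M. Law, "A Procedure for Selecting a Subset of Size $m$ Containing the $l$ Best of $k$ Independent Normal Populations," *Communications in Statistics – Simulation and Computation* 14, 719–734, 1985.
11. Zhang, G., Y. Peng, J. Zhang, and E. Zhou, "Asymptotically Optimal Sampling Policy for Selecting Top-$m$ Alternatives," *INFORMS Journal on Computing* 35, 2023; arXiv:2111.15172.
12. Zhang, S., L. H. Lee, E. P. Chew, J. Xu, and C. H. Chen, "A Simulation Budget Allocation Procedure for Enhancing the Efficiency of Optimal Subset Selection," *IEEE Transactions on Automatic Control* 61, 62–75, 2016.
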